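\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\D}{{\downarrow}}
\newcommand{\rl}[1]{\ensuremath{\langle #1 \rangle}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xV}{\mathcal{V}}
\newcommand{\xT}{\mathcal{T}}
\newcommand{\Fb}{\xF_{\m{b}}}
\newcommand{\Fs}{\xF_{\m{s}}}
\newcommand{\FV}{\m{FV}}
\newcommand{\Acc}{\m{Acc}}
\newcommand{\suba}{\rhd_{\m{a}}}
\newcommand{\subaeq}{\unrhd_{\m{a}}}
\newcommand{\subb}{\rhd_{\m{b}}}
\newcommand{\subbeq}{\unrhd_{\m{b}}}
\newcommand{\subnv}{\rhd_{\m{b}}^{\m{nv}}}
\newcommand{\subnveq}{\unrhd_{\m{b}}^{\m{nv}}}
\newcommand{\subs}{\rhd_{@}^{X}}

\begin{document}

\title{A Short Correctness Proof for the Beta-Eta-Normal Computability
Path Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for NCPO}
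\institute{}
\maketitle

\begin{abstract}
The order NCPO of Niederhauser and Middeldorp is a termination method for
higher-order rewriting on $\beta\eta$-normal forms. Its correctness proof
simulates its twenty-two rules, one by one, in the computability path
order CPO. We give a simulation proof with three cases. Like the original,
it takes monotonicity and well-foundedness of CPO from the literature. It
covers NCPO for every precedence, provided that the simulating CPO ranks
all big symbols above all small ones. This is automatic for total
precedences and can always be arranged without changing NCPO. A
counterexample shows that the proviso, which is missing from the original
statement, cannot be dropped.
\end{abstract}

\section{Introduction}

Rewriting of simply-typed lambda terms comes in two main styles. In
\emph{plain} rewriting, matching is syntactic and $\beta$-reduction is one
more rule. In \emph{normal} rewriting, of which Nipkow's systems
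\cite{MN98} are the best known instance, terms are kept in normal form and
matching is modulo $\beta\eta$. An order for normal rewriting must
therefore survive a substitution followed by normalization, which can
change the shape of both terms in a comparison.

For plain rewriting, Jouannaud and Rubio introduced the higher-order
recursive path order \cite{JR07}, and Blanqui, Jouannaud and Rubio
developed it into the \emph{computability path order} (CPO) \cite{BJR15}.
Jouannaud and Rubio \cite{JR15} also showed how a plain order $\sqsupset$
can serve normal rewriting: one restricts it to a relation $>$ such that
$s > t$ implies $s\sigma\D \sqsupset^+ t\sigma\D$ for all substitutions
$\sigma$. Niederhauser and Middeldorp \cite{NM25} applied this method to
CPO with accessible subterms and small symbols and called the result NCPO.
Their main theorem \cite[Theorem~2]{NM25} states that NCPO and CPO form a
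\emph{$\beta\eta$-normal higher-order reduction order}. Their proof, the
only one we know of, goes through the twenty-two rules of NCPO in turn and
relies on an auxiliary lemma proved by a nested induction.

Our aim is a simpler proof. The following example shows where the
difficulty lies.

\begin{example}
\label{exa:two}
Let $\m{h}$ be a big symbol. In NCPO, $\m{h}(F,\m{n}) > F\m{n}$ because
$F\m{n}$ can be assembled from the arguments, and
$\m{g}(F\m{n}) > F\m{n}$ because it is an argument. Now substitute
$E = \lambda z.\m{e}(z)$ for $F$ and normalize the left-hand sides.
Replaying the two derivations in CPO gives
$\m{h}(E,\m{n}) \sqsupset E\m{n}$ and
$\m{g}(\m{e}(\m{n})) \sqsupset \m{e}(\m{n})$. The right-hand sides are
convertible, but they are no longer equal.
\end{example}

Such a mismatch is harmless unless a rule compares the same piece of its
right-hand side \emph{twice}. Only two rules of NCPO do so. We let a
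replayed derivation end in any term that has the correct normal form and
no new free variables. Then nineteen rules are covered by a single
argument, and the one rule of NCPO that is foreign to CPO becomes the rule
of CPO for two abstractions. In the two remaining rules we replay one
comparison and derive the other from it, in the same way for both
statuses.

Two ideas are taken from \cite{NM25}: to normalize the right-hand side
only at the very end, and to derive one of the duplicated comparisons from
the other. Our Lemmas \ref{lem:hat} and \ref{lem:absorb} are variants of
Lemmas 3 and 4 of that paper, and we prove them from the definitions. New
are the weaker induction invariant, the uniform treatment of the rules
that it permits, and the single induction for Lemma~\ref{lem:absorb}.

The proof also exposes a missing hypothesis. One step needs the precedence
of CPO to be \emph{saturated}, meaning that every big symbol is greater
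than every small one. For saturated precedences, which include all total
ones, our Theorem~\ref{thm:order} is exactly \cite[Theorem~2]{NM25}. For
other precedences that statement can fail
(Proposition~\ref{prop:counter}), and we prove it with the precedence of
CPO replaced by its saturation. NCPO itself is never changed, so the
termination criterion of \cite{NM25} is obtained for all precedences.

Section~\ref{sec:prelim} fixes notation. Sections \ref{sec:ingredients}
and \ref{sec:order} recall the two orders. The proof is given in
Section~\ref{sec:proof} and the counterexample in
Section~\ref{sec:saturation}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We use the setting of \cite{NM25}. Types are built from base types with
$\to$. Terms are the well-typed expressions $x$, $f(s_1,\dots,s_n)$, $st$
and $\lambda x.s$, taken modulo $\alpha$-renaming, where $f \in \xF$ has
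arity $n$. The type of $s$ is $\tau(s)$; that of $f(\bar{s})$ may be a
function type. We write $\FV(s)$ for the set of free variables of $s$ and
$s\D$ for its $\beta\eta$-normal form, and call $s$ \emph{normal} if
$s = s\D$. A substitution $\sigma$ is \emph{away from} a set $X$ of
variables if no element of $X$ lies in its (finite) domain or is free in
the image of a variable in its domain. Composition of relations is written
$\cdot$, and $\geq$, $\sqsupseteq$, $\unrhd$, with any decorations, denote
reflexive closures.

\begin{definition}
A pair $(>,\sqsupset)$ is a \emph{$\beta\eta$-normal higher-order
reduction order} if $\sqsupset$ is well-founded, is monotone (closed under
contexts) and contains $\to_\beta$ and $\to_\eta$, and if $s > t$ implies
$s\sigma\D \sqsupset^+ t\sigma\D$ for all normal $s$, $t$ and all
substitutions $\sigma$.
\end{definition}

Such a pair proves termination of every system whose rules $\ell \to r$
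satisfy $\ell >^+ r$. Indeed, a rewrite step leads from $C[\ell\sigma\D]$
to $C[r\sigma\D]\D$, and
$C[\ell\sigma\D] \sqsupset^+ C[r\sigma\D] \sqsupset^* C[r\sigma\D]\D$.

Let $R$ be a relation on terms. We have
$\bar{s} \mathrel{R_{\m{lex}}} \bar{t}$ if, for some $i$,
$s_i \mathrel{R} t_i$ and $s_j = t_j$ for all $j < i$. We have
$\bar{s} \mathrel{R_{\m{mul}}} \bar{t}$ if a proper subset of the
positions of $\bar{s}$ can be paired with distinct positions of $\bar{t}$
holding equal terms, such that each unpaired $t_i$ satisfies
$s_j \mathrel{R} t_i$ for some unpaired $s_j$.\footnote{For CPO,
\cite{BJR15} uses the transitive closure of this relation. This makes no
difference here, since we never invert a multiset comparison of CPO.}
In both cases the comparison is justified by a pattern of \emph{links}
$s_j = t_i$ or $s_j \mathrel{R} t_i$ with \emph{at most one link for each
position $i$ of $\bar{t}$}. Any lists of the same lengths which satisfy
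the same pattern for a relation $R'$ are related by the corresponding
extension of $R'$.

\section{Ingredients of the Order}
\label{sec:ingredients}

Both orders depend on the following \emph{parameters}:
\begin{itemize}
\item
a strict order $\succ_\xT$ on types with $U \to V \succ_\xT V$ for all $U$
and $V$,
\item
a preorder $\succsim_\xF$ on $\xF$, the \emph{precedence}, with
well-founded strict part $\succ_\xF$ and equivalence $\simeq_\xF$,
\item
a status $\m{stat}(f) \in \{\m{lex},\m{mul}\}$ shared by equivalent
symbols,
\item
a partition of $\xF$ into \emph{big} symbols $\Fb$ and \emph{small}
symbols $\Fs$ such that $g \succsim_\xF f$ never holds for small $g$ and
big $f$,
\item
sets $\Acc(f)$ of \emph{accessible} argument positions, and a set of
\emph{basic} base types.
\end{itemize}
Parameters are always assumed to satisfy the further conditions in
Appendix~\ref{app:parameters}. These enter our proof only through
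Proposition~\ref{prop:cpo} below.

\begin{definition}
A normal term is \emph{nonversatile} if it has one of the forms
\begin{itemize}
\item
$f(\bar{s})$,
\item
$s_1s_2$, where $(s_1s_2)\sigma\D = (s_1\sigma\D)(s_2\sigma\D)$ for all
$\sigma$,
\item
$\lambda z.s_1$, where $(\lambda z.s_1)\sigma\D = \lambda z.(s_1\sigma\D)$
for all $\sigma$ away from $\{z\}$.
\end{itemize}
\end{definition}

\begin{definition}
The following relations select subterms.
\begin{itemize}
\item
$s \suba u$ if $s = f(s_1,\dots,s_m)s_{m+1} \cdots s_n$ has base type and
$s_j \subaeq u$ for some $j \in \Acc(f)$.
\item
$s \subb u$ if $u$ is a proper subterm of $s$ of basic type and no
variable bound above $u$ is free in $u$. We write $s \subnv u$ if,
moreover, all terms on the path from $s$ (included) to $u$ (excluded) are
nonversatile.
\item
$s \subs ux_1 \cdots x_k$, with $k \geq 0$, if $s \suba u$,
$x_1,\dots,x_k \in X$, and both sides have the same base type, which
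occurs in no $\tau(x_i)$.
\end{itemize}
\end{definition}

Given a substitution $\sigma$, we abbreviate $s\sigma\D$ to $\hat{s}$ and
name bound variables so that $\sigma$ is away from them. Note that
$\tau(\hat{s}) = \tau(s)$. If $s$ is nonversatile then $\hat{s}$ is
obtained from $s$ by keeping the root and replacing each immediate subterm
$s_j$ by $\hat{s}_j$.

\begin{lemma}
\label{lem:hat}
Let $\sigma$ be away from $X$.
\begin{enumerate}[(i)]
\item
If $s \subnv u$ then $\hat{s} \subb \hat{u}$.
\item
If $s \suba u$ then $\hat{s} \suba \hat{u}$.
\item
If $r = ux_1 \cdots x_k$ is nonversatile and $x_1,\dots,x_k \in X$ then
$\hat{r} = \hat{u}x_1 \cdots x_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) the path to $u$ is kept by nonversatility, and neither $\sigma$ nor
normalization introduces a variable bound on that path. Next, the hat of
$f(s_1,\dots,s_m)s_{m+1} \cdots s_n$ is
$f(\hat{s}_1,\dots,\hat{s}_m)\hat{s}_{m+1} \cdots \hat{s}_n$, as the
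latter term is normal. This gives (ii). It also gives (iii), which is
trivial for $k = 0$, because a nonversatile application is headed by a
function symbol: if its head were a variable $y$, a substitution
$\{y \mapsto \lambda \bar{z}.y'\}$ would collapse it to a variable. \qed
\end{proof}

\section{The Beta-Eta-Normal Computability Path Order}
\label{sec:order}

\begin{figure}[t]
\centering
\small
\begin{tabular}{@{}r@{~~}l@{~~if~~}l@{}}
\multicolumn{3}{@{}l}{$s = f(\bar{s})$ with $f \in \Fb$:} \\[2pt]
\rl{\Fb{\rhd}} & $s >^X t$ &
$u \geq_\tau t$, where $s_j \subnveq \cdot \subaeq u$ for some $j$ \\
\rl{\Fb{=}} & $s >^X g(\bar{t})$ &
$f \simeq_\xF g$, $s >^X t_i$ for all $i$,
$\bar{s} \mathrel{({>_\tau} \cup {\subs \cdot \geq_\tau})_{\m{stat}(f)}}
\bar{t}$ \\
\rl{\Fb{\succ}} & $s >^X g(\bar{t})$ &
$f \succ_\xF g$, $s >^X t_i$ for all $i$ \\
\rl{\Fb @} & $s >^X t_1t_2$ & $s >^X t_1$, $s >^X t_2$ \\
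\rl{\Fb\lambda} & $s >^X \lambda z.t$ & $s >^{X \cup \{z\}} t$ \\
\rl{\Fb\xV} & $s >^X y$ & $y \in X$ \\[5pt]
\multicolumn{3}{@{}l}{$s = s_1s_2$:} \\[2pt]
\rl{@{\rhd}} & $s >^X t$ & $s_1 \geq^X t$ or $s_2 \geq_\tau^X t$ \\
\rl{@{=}} & $s >^X t_1t_2$ & $s_1 = t_1$ and $s_2 >^X t_2$, or \\
\multicolumn{2}{l}{} &
for $i = 1,2$: $s_1 >_\tau^X t_i$ or $s_2 \geq_\tau^X t_i$ or
$s >_\tau^X t_i$ \\
\rl{@\lambda} & $s >^X \lambda z.t$ & $s >^X t$ \\
\rl{@\Fs} & $s >^X g(\bar{t})$ &
$g \in \Fs$, $s >_\tau^X t_i$ for all $i$ \\
\rl{@\xV} & $s >^X y$ & $y \in X$ \\[5pt]
\multicolumn{3}{@{}l}{$s = \lambda z.s_1$:} \\[2pt]
\rl{\lambda{\rhd}} & $s >^X t$ & $s_1 \geq_\tau^X t$ \\
\rl{\lambda{\rhd}\eta} & $s >^X t$ & $s_1 \geq_\tau^X tz$ \\
\rl{\lambda{=}} & $s >^X \lambda z.t$ & $s_1 >^X t$ \\
\rl{\lambda{\neq}} & $s >^X \lambda z'.t$ &
$\tau(z) \neq \tau(z')$, $s >^X t$ \\
\rl{\lambda\Fs} & $s >^X g(\bar{t})$ &
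$g \in \Fs$, $s >_\tau^X t_i$ for all $i$ \\
\rl{\lambda\xV} & $s >^X y$ & $y \in X$ \\[5pt]
\multicolumn{3}{@{}l}{$s = f(\bar{s})$ with $f \in \Fs$:} \\[2pt]
\rl{\Fs{\rhd}} & $s >^X t$ & $s_j \geq_\tau t$ for some $j$ \\
\rl{\Fs{=}} & $s >^X g(\bar{t})$ &
$f \simeq_\xF g$, $s >_\tau^X t_i$ for all $i$,
$\bar{s} \mathrel{(>_\tau)_{\m{stat}(f)}} \bar{t}$ \\
\rl{\Fs{\succ}} & $s >^X g(\bar{t})$ &
$f \succ_\xF g$, $s >_\tau^X t_i$ for all $i$ \\
\rl{\Fs @} & $s >^X t_1t_2$ & $s >_\tau^X t_1$, $s >_\tau^X t_2$ \\
\rl{\Fs\xV} & $s >^X y$ & $y \in X$
\end{tabular}
\caption{The rules defining NCPO. The variables $z$ and $z'$ are
\emph{fresh}: they are not in $X$ and not free on either side of the
conclusion.}
\label{fig:ncpo}
\end{figure}

\begin{definition}[\cite{NM25}]
For finite sets $X$ of variables, the relations $>^X$ between nonversatile
terms (on the left) and normal terms (on the right) are generated by the
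rules in Figure~\ref{fig:ncpo}. Here $s >_\tau^X t$ means $s >^X t$ and
$\tau(s) \succeq_\xT \tau(t)$, and an omitted superscript is
$\varnothing$. \emph{NCPO} is the relation $>_\tau$.
\end{definition}

\begin{definition}[\cite{BJR15}]
The relations $\sqsupset^X$ on arbitrary terms are generated by the same
rules, with these changes: $\subb$ replaces $\subnv$, rule \rl{\Fs{=}}
compares the argument lists as \rl{\Fb{=}} does, and
\rl{\lambda{\rhd}\eta} gives way to
\begin{center}
\begin{tabular}{r@{\quad}l}
\rl{@\beta} &
$(\lambda x.u)v \sqsupset^X t$ if $u[x/v] \sqsupseteq^X t$, \\
\rl{\lambda\eta} &
$\lambda x.ux \sqsupset^X t$ if $u \sqsupseteq^X t$ and
$x \notin \FV(u)$.
\end{tabular}
\end{center}
\emph{CPO} is the relation $\sqsupset_\tau$.
\end{definition}

Both definitions are invariant under renaming of variables. So the fresh
variables of a derivation can be chosen outside any given finite set,
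without changing its height. The next result is the only fact about these
orders that we import. It is imported in \cite{NM25} as well.

\begin{proposition}[{\cite[Lemma 8.2 and Theorem 8.14]{BJR15}}]
\label{prop:cpo}
For all parameters, $\sqsupset_\tau$ is monotone and well-founded.
\end{proposition}

The \emph{saturation} of the precedence is
${\succsim_\xF} \cup (\Fb \times \Fs)$. Since no small symbol is above or
equivalent to a big one, this is a preorder with the same equivalence,
and its strict part is ${\succ_\xF} \cup (\Fb \times \Fs)$. The strict
part is well-founded because a descending chain passes from $\Fb$ to $\Fs$
at most once. Hence saturating the precedence yields parameters again. A
precedence equals its saturation if it is total or if there are no small
symbols.

\section{Correctness Proof}
\label{sec:proof}

In this section $>$ is defined from arbitrary parameters, and $\sqsupset$
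from the same parameters with the precedence saturated. The first lemma
will supply the duplicated premise of \rl{\Fb{=}}.

\begin{lemma}
\label{lem:absorb}
Let $s = f(\bar{s})$ with $f \in \Fb$, and let $r = ux_1 \cdots x_k$ with
$s_j \suba u$ and $x_1,\dots,x_k \in X$. Then
\begin{enumerate}[(i)]
\item
$s \sqsupset^X r$, and
\item
if $r$ is normal and $r \sqsupset_\tau w$ then $s \sqsupset^X w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \rl{\Fb{\rhd}}, \rl{\Fb\xV} and \rl{\Fb @}. We prove
(ii), for all $k$ and $X$, by induction on the derivation of
$r \sqsupset w$. If $k = 0$ then \rl{\Fb{\rhd}} applies. Otherwise
$r = r'x_k$ is not a $\beta$-redex, and since the superscript is empty the
last rule is \rl{@{\rhd}}, \rl{@{=}}, \rl{@\lambda} or \rl{@\Fs}. Its
premises compare $r$, $r'$ or $x_k$ with terms $w'$, where $w' = w$ in the
first rule and $w'$ ranges over the immediate subterms of $w$ in the
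others.

We claim that $s \sqsupset^Y w'$ for each $w'$ and all finite
$Y \supseteq X$. If the premise holds by equality, use (i) or \rl{\Fb\xV}.
If not, its left-hand side is $r$ or $r'$, since no rule has a variable on
the left. The induction hypothesis then applies, as the type condition is
either part of the premise or follows from
$\tau(r') \succ_\xT \tau(r) \succeq_\xT \tau(w)$ in \rl{@{\rhd}} and from
$\tau(r) \succeq_\xT \tau(w) \succ_\xT \tau(w')$ in \rl{@\lambda}.

The claim settles \rl{@{\rhd}}. For the other three rules we reassemble
$w$ by \rl{\Fb @}, \rl{\Fb\lambda} and \rl{\Fb{\succ}}, respectively. The
last step uses saturation. \qed
\end{proof}

\begin{definition}
Given $\sigma$, a term $w$ is a \emph{proxy} of $t$ if $w\D = \hat{t}$ and
$\FV(w) \subseteq \FV(t\sigma)$.
\end{definition}

The term $\hat{t}$ is a proxy of $t$, and all proxies of $t$ have type
$\tau(t)$. Since $\beta\eta$-conversion is a congruence, replacing the
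immediate subterms of a non-variable term $t$ by proxies yields a proxy of
$t$.

\begin{lemma}
\label{lem:main}
If $s >^X t$ and $\sigma$ is away from $X$ then $\hat{s} \sqsupset^X w$
for some proxy $w$ of $t$.
\end{lemma}

\begin{proof}
We use induction on a derivation of $s >^X t$, chosen so that $\sigma$ is
away from its fresh variables. In the last rule, fix the alternatives that
were used, including those hidden in $\geq$. Every comparison $u = v$,
$u >^Y v$ or $u >_\tau^Y v$ among the premises can be \emph{lifted}: there
is a proxy $w$ of $v$ such that
\[
\hat{u} = w, \qquad \hat{u} \sqsupset^Y w \qquad \text{or} \qquad
\hat{u} \sqsupset_\tau^Y w,
\]
respectively. For an equality take $w = \hat{v}$. Otherwise use the
induction hypothesis and the fact that hats and proxies preserve types.

\smallskip\noindent
\emph{Case 1: any rule other than \rl{\lambda{\rhd}\eta}, \rl{\Fb{=}} and
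\rl{\Fs{=}}.} Apart from side conditions, each of these rules reads
\[
s >^X C[t_1,\dots,t_n] \quad \text{if} \quad
u_1 \mathrel{R_1} t_1, ~\dots,~ u_n \mathrel{R_n} t_n
\]
with exactly one comparison for each hole. Here $C$ is $\square$,
$\square\,\square$, $\lambda z.\square$, $g(\square,\dots,\square)$ or a
variable in $X$. Each $u_i$ is $s$, an immediate subterm $s_j$, or, in
\rl{\Fb{\rhd}}, a term with $s_j \subnveq \cdot \subaeq u_i$. Lift the $n$
comparisons independently to get proxies $w_1,\dots,w_n$. Then
$w = C[w_1,\dots,w_n]$ is a proxy of $t$.

The CPO rule of the same name now gives $\hat{s} \sqsupset^X w$. Indeed,
by nonversatility of $s$ and Lemma~\ref{lem:hat}(i,\,ii), $\hat{s}$ has
the same root as $s$, and $\hat{u}_i$ is related to $\hat{s}$ as that rule
demands. The side conditions on root symbols, types of binders and
membership in $X$ are unaffected. Fresh variables remain fresh because
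$\FV(\hat{s}) \subseteq \FV(s\sigma)$ and $\FV(w) \subseteq \FV(t\sigma)$.

\smallskip\noindent
\emph{Case 2: \rl{\lambda{\rhd}\eta}.} Here $s = \lambda z.s_1$ and
$s_1 \geq_\tau^X tz$. Equality would make $s$ an $\eta$-redex, so lifting
gives $\hat{s}_1 \sqsupset^X w'$ for a proxy $w'$ of $tz$. By
\rl{\lambda{=}}, $\hat{s} = \lambda z.\hat{s}_1 \sqsupset^X \lambda z.w'$.
The term $\lambda z.w'$ is a proxy of $\lambda z.tz$ and hence of $t$.

\smallskip\noindent
\emph{Case 3: \rl{\Fb{=}} or \rl{\Fs{=}}.} Here $s = f(\bar{s})$ and
$t = g(\bar{t})$. Fix links which justify the comparison of $\bar{s}$ with
$\bar{t}$. For each $i$ we choose a proxy $w_i$ of $t_i$ such that
$\hat{s} \sqsupset^X w_i$ and such that the link of $t_i$, if there is
one, holds in CPO between $\hat{s}_j$ and $w_i$.
\begin{itemize}
\item
If $t_i$ has no link, lift the premise $s >^X t_i$.
\item
If the link is $s_j = t_i$ or $s_j >_\tau t_i$, lift the link. Then
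$\hat{s} \sqsupset^X w_i$ by \rl{\Fb{\rhd}} or \rl{\Fs{\rhd}}.
\item
Otherwise $f \in \Fb$ and the link is $s_j \subs r \geq_\tau t_i$, where
$r = ux_1 \cdots x_k$ and $s_j \suba u$. Put
$r' = \hat{u}x_1 \cdots x_k$, a proxy of $r$. By Lemma~\ref{lem:hat}(ii),
$\hat{s}_j \suba \hat{u}$ and so $\hat{s}_j \subs r'$. If $r = t_i$, take
$w_i = r'$. If $r >_\tau t_i$ then $r$ is nonversatile, so $r' = \hat{r}$
is normal by Lemma~\ref{lem:hat}(iii), and lifting gives
$r' \sqsupset_\tau w_i$. Either way, $\hat{s} \sqsupset^X w_i$ by
Lemma~\ref{lem:absorb}.
\end{itemize}
If $f$ is small, $\tau(\hat{s}) \succeq_\xT \tau(w_i)$ is inherited from
$s >_\tau^X t_i$. So the CPO rule of the same name gives
$\hat{s} \sqsupset^X g(\bar{w})$, and $g(\bar{w})$ is a proxy of $t$. \qed
\end{proof}

\begin{theorem}
\label{thm:order}
Let $>_\tau$ be \textup{NCPO} for arbitrary parameters, and let
$\sqsupset_\tau$ be \textup{CPO} for the same parameters with the
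precedence saturated. Then $(>_\tau,\sqsupset_\tau)$ is a
$\beta\eta$-normal higher-order reduction order.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cpo}, $\sqsupset_\tau$ is well-founded and
monotone. It therefore contains $\to_\beta$ and $\to_\eta$, by \rl{@\beta}
and \rl{\lambda\eta}. If $s >_\tau t$ and $\sigma$ is any substitution,
Lemma~\ref{lem:main} with $X = \varnothing$ yields a proxy $w$ of $t$ with
$s\sigma\D \sqsupset w$. As $\tau(w) = \tau(t)$, we get
$s\sigma\D \sqsupset_\tau w \to_{\beta\eta}^* t\sigma\D$, and thus
$s\sigma\D \sqsupset_\tau^+ t\sigma\D$. \qed
\end{proof}

The counterpart of Lemma~\ref{lem:main} in \cite[Lemma~5]{NM25} asks for a
\emph{reduct} of $t\sigma$, of a prescribed shape if $t$ is an
application. Proxies may also be $\eta$-expansions, which is what makes
Case~2 short. This freedom is needed: for $F$ and a unary $\m{e}$ of type
$a \to a$ we have $\lambda z.\m{e}(Fz) > F$, but not
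$\lambda z.\m{e}(Fz) \sqsupset F$.

\section{The Need for Saturation}
\label{sec:saturation}

Saturation was used once, for rule \rl{@\Fs} in Lemma~\ref{lem:absorb}.
The proof of \cite[Lemma~4]{NM25} does not treat this rule, and the
conditions on the parameters in \cite{NM25} allow a big and a small symbol
to be incomparable. In that generality no proof is possible.

\begin{proposition}
\label{prop:counter}
There are parameters, with an unsaturated precedence, such that
\textup{NCPO} and \textup{CPO} for these same parameters do not form a
$\beta\eta$-normal higher-order reduction order.
\end{proposition}

The construction makes the two comparisons of Example~\ref{exa:two} meet
in rule \rl{\Fb{=}}. Take base types $a,b,d,o,p,q$. Let $\succ_\xT$ be the
least order such that $a \succ_\xT b \succ_\xT q$, $a \succ_\xT d$,
$U \to V \succ_\xT V$, and $V \succ_\xT V'$ implies
$U \to V \succ_\xT U \to V'$. It is admissible by
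\cite[Lemma~2.3]{BJR15}. The symbols are
\begin{align*}
\m{n} &: p & \m{e} &: p \to q & \m{h} &: (p \to q) \to p \to d \to a \\
\m{g} &: q \to b & \m{c} &: (d \to a) \to a & \m{k} &: (d \to o) \to d \\
\m{f}' &: b \to o & \m{f} &: a \to b \to d
\end{align*}
where $\m{n}$ has arity 0, $\m{h}$ and $\m{f}$ have arity 2, and the
others have arity 1. Only $\m{g}$ is small, only the argument of $\m{c}$
is accessible, all base types but $a$ are basic, and all statuses are
$\m{lex}$. The precedence is generated by
$\m{f} \simeq_\xF \m{f}' \succ_\xF \m{k}$. Let $u = \m{h}(F,\m{n})$ and
\[
s = \m{f}(\m{c}(u),\m{g}(F\m{n})) \qquad\qquad
t = \m{k}(\lambda x.\m{f}'(\m{g}(F\m{n}))).
\]
We have $u > F\m{n}$ by \rl{\Fb @} and \rl{\Fb{\rhd}}, and so
$\m{c}(u) \rhd_@^{\{x\}} ux >_\tau \m{g}(F\m{n})$ by \rl{@{\rhd}} and
\rl{@\Fs}. Also $s >^{\{x\}} \m{g}(F\m{n})$ by \rl{\Fb{\rhd}}. Hence
$s >_\tau t$ by \rl{\Fb{=}}, \rl{\Fb\lambda} and \rl{\Fb{\succ}}. However,
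for $\sigma = \{F \mapsto \lambda z.\m{e}(z)\}$ there is no term $w$ at
all with $s\sigma\D \sqsupset_\tau w$. This is verified in
Appendix~\ref{app:proofs}.

\section{Conclusion}
\label{sec:conclusion}

We proved that NCPO forms a reduction order with CPO over the saturated
precedence, and that saturation cannot be omitted in general. The proof
uses the shape of the rules more than their content. A further rule of the
shape in Case~1, added to both orders, needs no new argument in
Lemma~\ref{lem:main}. What has to be rechecked is
Proposition~\ref{prop:cpo} and, if the rule has an application on the
left, Lemma~\ref{lem:absorb}. This may help with the formalization of
higher-order termination methods called for in \cite{NM25}.

\appendix

\section{Conditions on the Parameters}
\label{app:parameters}

We list the remaining hypotheses of Proposition~\ref{prop:cpo}, following
\cite{BJR15,NM25}. None is affected by saturation.

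The type order is \emph{admissible}. This means, first, that the
transitive closure $\gtrdot$ of $\succ_\xT$ together with the pairs
$(U \to V,U)$ is well-founded. Second, $U \to V \succ_\xT W$ implies that
$V \succeq_\xT W$ or that $W = U \to V'$ with $V \succ_\xT V'$. As in
\cite{BJR15}, lexicographic comparisons within one class of $\simeq_\xF$
inspect a bounded number of arguments, which is no restriction for finite
signatures.

Say that a base type $a$ \emph{covers} $T$ if $a = b$ or $a \gtrdot b$ for
each base type $b$ in $T$. Let $f$ have type
$T_1 \to \cdots \to T_n \to a$ and arity $m$.
\begin{itemize}
\item
If $i \in \Acc(f)$ then $a$ covers $T_i$ and occurs only positively in it.
\item
If $a$ is basic then so are all types below $a$ in $\succ_\xT$ and all
$T_i$ with $i \in \Acc(f)$. In particular, these are base types.
\item
If $f$ is small and $m < n$ then $\Acc(f) = \varnothing$ and, for all
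$i \leq m$, $a$ covers $T_i$ and $T_{m+1} \to \cdots \to T_n \to a$ is
equal to $T_i$ or greater than it in $\gtrdot$.
\item
If $f$ is small and $m = n$ then, for all $i$, $a$ covers $T_i$ and
$\m{S}_a(T_i)$ holds.
\end{itemize}
The predicate $\m{S}_a$ expresses emptiness of the set of positions
$\m{SPos}_a$ in \cite[Appendix~A]{NM25}. It is defined together with
$\m{N}_a$, $\m{L}_a$ and $\m{C}_a$. On a base type $b$ all four hold,
except that $\m{C}_a(b)$ requires $b \neq a$. For $T = U \to V$,
\begin{gather*}
\m{S}_a(T) \iff \m{N}_a(U) \land \m{S}_a(V) \qquad\quad
\m{L}_a(T) \iff \m{N}_a(T) \land \m{N}_a(U) \\
\m{C}_a(T) \iff \m{N}_a(T) \iff
\m{S}_a(U) \land \m{L}_a(V) \land \m{C}_a(V).
\end{gather*}

\section{Remaining Proof}
\label{app:proofs}

\begin{proof}[of Proposition~\ref{prop:counter}]
Here $\sqsupset$ is CPO for the unsaturated parameters of
Section~\ref{sec:saturation}. Put $E = \lambda z.\m{e}(z)$,
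$H = \m{h}(E,\m{n})$, $G = \m{g}(\m{e}(\m{n}))$ and
$S = s\sigma\D = \m{f}(\m{c}(H),G)$. Call $r$ \emph{minimal} if
$r \sqsupset_\tau w$ holds for no $w$. We show that $S$ is minimal.

To exclude terms of a given type we use G\"odel's three-valued semantics
\cite{G32}. A valuation gives each base type a value in
$\{0,\frac12,1\}$; we mention only values other than $1$. Let
$|U \to V| = 1$ if $|U| \leq |V|$, and $|U \to V| = |V|$ otherwise. The
value of a term is that of its type. For $\mu \leq 1$ we have
\begin{equation}
\label{eq:val}
|V| \geq \min(|U \to V|,|U|), \qquad
|V| \geq \min(\mu,|U|) \implies |U \to V| \geq \mu.
\end{equation}
Let $[M]$ consist of the terms obtained from terms without function
symbols by substituting elements of $M$ for all free variables. By
\eqref{eq:val}, if all terms in $M$ have value $1$ then so do all terms in
$[M]$.

No type is below $d$, $p$ or $q$, and the only type below $b$ or $p \to q$
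is $q$. The only $\suba$-step from a subterm of $S$ is
$\m{c}(H) \suba H$. So the only $\subs$-steps are $\m{c}(H) \subs Hx$ with
$x \in X$ of type $d$. Now let $r$ be $\m{n}$, $\m{e}(z)$, $\m{e}(\m{n})$,
$H$ or $\m{c}(H)$. Rule \rl{\Fb{\succ}} does not apply to $r$, and we
obtain:
\begin{itemize}
\item[$(*)$]
If no argument of $r$ is greater than a term of its own type, then
\rl{\Fb{=}} does not apply either. In this case $r \sqsupset w$ implies
$w \in [M]$, where $M$ is the set of terms that \rl{\Fb{\rhd}} yields from
$r$.
\end{itemize}

\emph{Step 1.} By $(*)$, $\m{n}$ is minimal (take $|p| = 0$), and so are
$\m{e}(z)$ and $\m{e}(\m{n})$ (take $|q| = 0$). The term $E$ is minimal
too: \rl{\lambda{\rhd}} and \rl{\lambda{=}} fail by minimality of
$\m{e}(z)$ and freshness of $z$, while \rl{\lambda{\neq}} and
\rl{\lambda\Fs} produce terms of the wrong type. If $G \sqsupset_\tau w$
then only \rl{\Fs{\rhd}} can have been used, so $w = \m{e}(\m{n})$.

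\emph{Step 2.} By $(*)$, $H \sqsupset w$ implies $w \in [E,\m{n}]$. No
such $w$ has type $d \to a$ (take $|a| = 0$). By $(*)$ again,
$\m{c}(H) \sqsupset w$ implies $w \in [H,E,\m{n}]$. No such $w$ has type
$a$ or $b$ (take $|a| = |b| = |d| = 0$).

\emph{Step 3.} By Steps 1 and 2, \rl{\Fb{\rhd}} yields from $S$ only terms
in
\[
N = [\m{c}(H),H,E,\m{n},G,\m{e}(\m{n})].
\]
The other rules for $S$ cannot introduce $\m{g}$, which is incomparable
with $\m{f}$. Hence $S \sqsupset^X w$ implies that every subterm of $w$
with root $\m{g}$ equals $G$.

\emph{Step 4.} Let $x$ have type $d$ and $Hx \sqsupseteq w$. By Step~2 and
induction on the derivation, $w$ is built from terms in $[H,E,\m{n},x]$ by
application, vacuous abstraction and $\m{g}$. In particular,
$\m{e}(\m{n})$ does not occur in $w$. If $w$ has type $b$ then it contains
$\m{g}$ (take $|b| = 0$), and so $S \sqsupset^X w$ fails by Step~3.

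\emph{Step 5.} Suppose \rl{\Fb{=}} derives $S \sqsupset^X w$. If
$w = \m{f}'(w_1)$ then $w_1$ has type $b$ and $S \sqsupset^X w_1$, and
either $\m{c}(H) \sqsupset w_1$ or $Hx \sqsupseteq w_1$. This contradicts
Step~2 or Step~4. So $w$ has root $\m{f}$ and type $d$. By Steps 1 and 2,
neither $\m{c}(H)$ nor $G$ is greater than a term of its own type. Thus
the decrease uses $\subs$, and $X$ contains a variable of type $d$.

\emph{Step 6.} Take $|d| = \frac12$ and $|o| = 0$. We show by induction
that $S \sqsupset^X w$ implies $|w| \geq \min\{|x| : x \in X\}$, where
$\min \varnothing = 1$. For \rl{\Fb{\rhd}}, all terms in $N$ have value
$1$. For \rl{\Fb{=}}, use Step~5. For \rl{\Fb{\succ}}, $w = \m{k}(w_1)$
and $|w| \geq 0 = |w_1|$. Rule \rl{\Fb\xV} is trivial, and \rl{\Fb @} and
\rl{\Fb\lambda} follow from \eqref{eq:val}. So $S \sqsupset w$ implies
$|w| = 1$, whereas $\tau(S) \succeq_\xT \tau(w)$ forces $\tau(w) = d$.
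Hence $S$ is minimal. \qed
\end{proof}

\end{document}
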